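# The Critical Depth of Graph Neural Networks Beyond the Tree-like Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-backtracking message passing owes its reputation to sparse block models, where the neighborhood of a node looks like a tree. However, this picture holds only while the receptive field has fewer than $\sqrt n$ nodes, and it leaves open how deep a graph neural network (GNN) must be when labels are scarce. In this work, we determine this depth for two balanced communities with average degree $d$, signal-to-noise ratio $d^\gamma>1$, and $n^\beta$ labelled nodes. It is $\alpha^*\log_d n$, where
$$\alpha^*=\min\Big\{\frac{1-\beta}{\gamma},\ \ 1-\Big(2-\frac1\gamma\Big)\beta,\ \ 1\Big\}.$$
Below this depth, no message-passing network of any width beats random guessing. Above it, a non-backtracking GNN matches the best estimator that sees the whole unlabelled graph. The first term is the tree prediction. The second describes a phase in which cycles make the tree prediction wrong, although each node sees a vanishing fraction of the graph. The lower bound uses a concentration inequality that holds for receptive fields of size up to $n/\mathrm{polylog}(n)$. The same inequality proves over-squashing on block models: in a range of depths, two nodes can be compared from their embeddings, but only if the embeddings have polynomially many bits.

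## 1 Introduction

GNNs classify a node by passing messages along edges, so a network with $t$ layers sees a ball of radius $t$. Park et al. (2024) introduced the non-backtracking GNN (NBA-GNN), in which a message never returns along the edge it has just crossed. They argued that it suffers less from over-squashing and can recover sparse stochastic block models (SBMs).

Both arguments lead to the question of how far information must travel. Their recovery result uses power iteration with a global orthonormalization, and it does not bound the depth. Their over-squashing result compares upper bounds on Jacobians, and it does not exhibit a task on which information is in reach but cannot be carried.

The usual way to study depth is to replace the receptive field by a branching tree. However, this fails at radius $\frac12\log_d n$. Beyond it, a typical receptive field contains many cycles, and the receptive fields of typical nodes overlap. A network might use the cycles to learn more, or use the overlaps to agree on names for the communities without any labels. To our knowledge, neither possibility had been settled.

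**Contribution.** In this paper, we show that the first possibility occurs and the second does not. Our contributions are as follows:

- We prove that averages of radius-$t$ statistics of a sparse random graph concentrate as though the graph consisted of $n/d^t$ independent pieces, up to logarithmic factors.
- We determine the critical depth for node classification, for every signal strength above the Kesten–Stigum threshold and every label exponent. We also identify exactly when it differs from the tree prediction.
- We prove an over-squashing theorem on SBMs that makes no assumption on weights or activations.

## 2 Related works

**Non-backtracking Algorithms.** The non-backtracking spectrum detects communities down to the Kesten–Stigum threshold (Krzakala et al., 2013; Bordenave et al., 2015). For two symmetric communities, this is the threshold for all methods (Massoulié, 2014; Mossel et al., 2015; 2018). Mossel et al. (2016) and Yu & Polyanskiy (2023) determined the optimal accuracy. These estimators read the whole graph.

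**Local Algorithms for the SBM.** Kanade et al. (2016) showed that local algorithms fail without labels. Mossel & Xu (2016), Baranwal et al. (2023) and Baranwal (2026) studied message passing with side information. Cai et al. (2016) analyzed linear message passing with an $n^{-o(1)}$ fraction of labels. These analyses rely on tree-like neighborhoods, and the first term of $\alpha^*$ extends their calculation. The other two terms arise only where that coupling is unavailable.

**Over-squashing of GNNs.** Over-squashing (Alon & Yahav, 2021) is usually measured by Jacobians (Topping et al., 2022; Di Giovanni et al., 2023). Loukas (2020) proved depth–width lower bounds on specially constructed graphs. Our bound concerns a typical SBM.

**Concentration of Local Statistics.** Bounded differences give fluctuations of order $d^t/\sqrt n$, which is vacuous beyond the tree-like radius. The read-$k$ inequality of Gavinsky et al. (2015) has the scaling we need, but it requires each statistic to read a fixed set of variables. Here the variables read depend on the random graph itself.

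## 3 Depth-limited Graph Neural Networks

### 3.1 Model Description

Let $n$ be even, and let $\sigma\in\{\pm1\}^n$ be uniform subject to $\sum_x\sigma_x=0$. Given $\sigma$, each pair $xy$ is an edge of $G$ independently with probability
$$\pi_{xy}=\frac dn(1+\lambda\sigma_x\sigma_y).$$
The parameters $d$ and $\lambda\in(-1,1)$ are fixed. We assume $\theta=d\lambda^2>1$, and write $\rho=d\lambda$ and $\gamma=\log\theta/\log d\in(0,1)$.

Each node has an input $(\xi_x,U_x)$. Independently, $\xi_x=\sigma_x$ with probability $p=n^{\beta-1}$, where $0\le\beta<1$, and $\xi_x=0$ otherwise. Everything stated for $\beta=0$ also holds for $p=0$. The features $U_x$ are independent and uniform on $[0,1]$. They serve as identifiers, and their digits supply independent coins.

Let $B_r(v)$ and $S_r(v)$ be the ball and sphere of radius $r$. The *view* $V_t(v)$ is the rooted graph on $B_t(v)$, with its inputs and all edges that touch $B_{t-1}(v)$, taken up to isomorphism. A *depth-$t$ rule* is a measurable function $f$ from views to $\{-1,0,1\}$. It may depend on $n,d,\lambda,p$. The value $0$ is an abstention and can be replaced by a fair coin. The *overlap* of $f$ is
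$$\mathrm{ov}(f)=\Big|\frac1n\sum_v\sigma_vf(V_t(v))\Big|.$$

Every message-passing classifier with receptive radius $t$ is a depth-$t$ rule. Conversely, an NBA-GNN with unrestricted update functions computes every such rule. Its messages can store the tree of non-backtracking walks with their inputs, and the identifiers then recover the view.

**Benchmark Accuracy.** Consider a Poisson$(d)$ branching tree $T$ with root $o$. Give the root a uniform sign $\tau_o$, and let each child copy its parent's sign with probability $(1+\lambda)/2$. This is the *broadcast process*. Define
$$\omega=\lim_{j\to\infty}\mathbb E\,\big|\mathbb E[\tau_o\mid T,\ \text{signs at depth }j]\big|.$$
It is positive because $\theta>1$ (Evans et al., 2000). It equals the optimal overlap of whole-graph estimators in the standard unlabelled SBM (Mossel et al., 2016; Yu & Polyanskiy, 2023).

### 3.2 Motivation from Non-backtracking Walks

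The simplest NBA-GNN has width one:
$$h^{(0)}_{j\to i}=\xi_j,\qquad h^{(s+1)}_{j\to i}=\sum_{k\in\mathcal N(j)\setminus\{i\}}h^{(s)}_{k\to j},\qquad Z_v=\sum_{j\in\mathcal N(v)}h^{(t-1)}_{j\to v}.\tag{1}$$
On a tree, $Z_v$ has signal $p\rho^t$ and sampling noise $\sqrt{pd^t}$. This suggests the condition $p\theta^t\gg1$, which gives the first term of $\alpha^*$.

The following heuristic shows what this calculation misses. Group the boundary nodes of the view by their ancestor $k$ levels up. Each group leans toward one community with bias about $|\lambda|^k$, and groups that lean the same way share neighbors slightly more often. The groups thus form a new block model, with signal-to-noise ratio $(d^t/n)(d\lambda^4)^k$. If this is large, the node can align the groups with one another. The labels then only have to fix one sign, which needs $pd^t\lambda^{2k}\gg1$. Optimizing over $k$ gives the second term of $\alpha^*$.

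## 4 Theoretical Analysis

In this section, we show that (a) local statistics concentrate almost up to radius $\log_dn$, (b) node classification has critical depth $\alpha^*\log_dn$, and (c) comparing two nodes suffers from over-squashing.

### 4.1 Concentration Beyond the Tree-like Radius

Fix $\sigma$. A *radius-$t$ statistic* is an average $F=\frac1n\sum_vg_v$. Here each $g_v\in[-1,1]$ is any function of the view from $v$, together with the names and communities of its nodes.

**Theorem 1 (Concentration).** *For every $t\ge1$ and every finite family $\mathcal F$ of radius-$t$ statistics,*
$$\mathbb E\max_{F\in\mathcal F}|F-\mathbb EF|\le C\sqrt{\frac{d^t\log^5n}{n}\,\log(2|\mathcal F|)},$$
*where $C$ depends only on $d$.*

The proof is in Appendix A. It needs only $d>1$, so it also covers Erdős–Rényi graphs. In particular, nodes with receptive fields of size $n^{0.99}$ cannot agree on a single fair coin, although typical pairs of these fields share many nodes.

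### 4.2 Critical Depth on SBMs

From now on, $t=\lfloor\alpha\log_dn\rfloor$ for a fixed $\alpha>0$.

**Theorem 2 (Critical depth).** *Let $\alpha^*=\min\{(1-\beta)/\gamma,\ 1-(2-1/\gamma)\beta,\ 1\}$.*

1. *If $\alpha<\alpha^*$, then $\mathbb E\max_{f\in\mathcal F_n}\mathrm{ov}(f)\to0$ for all families $\mathcal F_n$ of depth-$t$ rules with $\log|\mathcal F_n|\le n^{1-\alpha}/\log^6n$.*
2. *If $\alpha>\alpha^*$, there are depth-$t$ rules with $\mathrm{ov}(f)\ge\omega-o(1)$ with high probability.*

Part 1 is uniform over a large family. It therefore covers networks with up to $n^{1-\alpha}/\log^6n$ bits of parameters, even if they are trained on the same graph with all true labels. It also covers a virtual node that broadcasts that many bits in total.

| Signal | Labels | $\alpha^*$ | Method |
|---|---|---|---|
| $d\lambda^4\le1$ | $\beta>1-\gamma$ | $(1-\beta)/\gamma$ | non-backtracking sum |
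| $d\lambda^4\le1$ | $\beta\le1-\gamma$ | $1$ | see almost all of the giant component |
| $d\lambda^4>1$ | $\beta\ge1/2$ | $(1-\beta)/\gamma$ | non-backtracking sum |
| $d\lambda^4>1$ | $0<\beta<1/2$ | $1-(2-1/\gamma)\beta$ | use cycles |

Without labels, $\alpha^*=1$ however strong the signal is. For an example of the last row, take $d=16$, $\lambda^2=1/2$ and $n^{1/4}$ labels. The tree predicts $\alpha^*=1$, while the true value is $5/6$.

The two constructions with sublinear receptive fields are as follows.

**Proposition 1.** *If $(1-\beta)/\gamma<\alpha<1$, a randomized threshold $f$ of the network (1) has $\liminf\mathbb E[\sigma_vf(V_t(v))]>0$.*

**Proposition 2.** *If $\gamma>1/2$, $\beta<1/2$ and $1-(2-1/\gamma)\beta<\alpha<1$, some depth-$t$ rule has $\liminf\mathbb E[\sigma_vf(V_t(v))]>0$.*

Hence, in the first and third rows of the table, no architecture improves on the leading-order depth of the width-one NBA-GNN. The proofs are in Appendix B.

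### 4.3 Over-squashing on SBMs

Let $p=0$, and let $u,v$ be independent uniform nodes. Each node computes an embedding $e(V_t(\cdot))$. A decoder $D$ with values in $\{-1,0,1\}$ guesses $\sigma_u\sigma_v$ from the two embeddings. Its *advantage* is $\mathbb E[\sigma_u\sigma_vD]$.

**Theorem 3 (Over-squashing).**

1. *If $\alpha<\min\{1,1/(2\gamma)\}$, the advantage tends to zero for all embeddings and decoders.*
2. *If $1/(2\gamma)<\alpha<1$, an advantage bounded away from zero is achievable. It requires embeddings of $\Omega(n^{1-\alpha}/\log^5n)$ bits.*
3. *If $\alpha>1$, one-bit embeddings achieve advantage at least $\omega^2-o(1)$.*

The middle range is nonempty exactly when $d\lambda^4>1$. There the information is in the receptive fields, but no choice of updates can compress it into a small embedding. The proof is in Appendix C.

## 5 Conclusion

We have determined the depth at which message passing begins to recover two symmetric communities, and shown that cycles lower it when the signal is strong and labels are few. The results concern expressive power. The rule of Proposition 2 uses polynomially large messages, and the rule for $\alpha^*=1$ uses exhaustive search. The critical depth of narrow networks and the behavior at $\alpha=\alpha^*$ are not settled here.

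## Appendix A: Proofs for Section 4.1

### A.1 Preliminaries

Throughout the appendices, $c,C$ are positive constants independent of $n$, and "w.h.p." means with probability tending to one. Call a graph *good* if $|B_r(x)|\le Kd^r$ for all $x$ and $r$, where $K=C_1\log n$.

**Lemma 1.** *If $C_1=C_1(d)$ is large, $G$ is good with probability at least $1-n^{-4}$.*

*Proof.* Given the first $r$ layers around $x$, the size $|S_{r+1}|$ is a sum of independent indicators with total mean at most $d|S_r|$. Hence its conditional moment generating function at $u>0$ is at most $\exp(d(e^u-1)|S_r|)$. Iterate this bound from $u=u_0d^{-r}$, using $e^u-1\le u(1+u)$ and $\sum_jd^{-j}<\infty$. For small $u_0=u_0(d)$, we get $\mathbb E\exp(u_0|S_r|/d^r)\le2$. Markov's inequality, a union bound over $x$ and $r\le n$, and a sum over layers finish the proof. ∎

### A.2 Proof of Theorem 1

We construct a reversible Markov chain that changes local statistics slowly but forgets its starting point quickly. Deriving concentration from a contracting chain is a known strategy (Ollivier, 2009), and the martingale decomposition below is that of Lyons & Zheng (1988).

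Let $X$ be the collection of edge indicators and inputs, which are independent given $\sigma$. Put $m=\lfloor n/(C_0d^t\log^4n)\rfloor$ for a large $C_0(d)$. The theorem is trivial if $m=0$, so assume $m\ge1$. Then $t=O(\log n)$.

**The chain.** Draw a list $\mathcal R$ of $m$ independent uniform roots and an independent copy $Y$ of $X$. Call an input *read* if its node is within distance $t$ of $\mathcal R$. Call a pair *read* if an endpoint is within distance $t-1$ of $\mathcal R$. Form $X'$ by keeping the read coordinates of $X$ and taking all others from $Y$.

Given $\mathcal R$, the event that the read set equals $I$ depends only on $X_I$. Given also this event and $X_I$, the remaining coordinates of $X$ and $X'$ are independent with their original laws. Therefore $(X,\mathcal R,X')$ and $(X',\mathcal R,X)$ have the same law. The stationary sequence $X_0,\mathcal R_1,X_1,\dots,\mathcal R_J,X_J$ is thus reversible. We take $J=\lceil3\log_2n\rceil$.

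**Statistics change slowly.** Let $\widehat F_j$ be the average of $g_v$ over $v\in\mathcal R_j$. It has the same value on $X_{j-1}$ and $X_j$. Write
$$F(X_J)-F(X_0)=\sum_{j=1}^J\big(\widehat F_j-F(X_{j-1})\big)-\sum_{j=1}^J\big(\widehat F_j-F(X_j)\big).$$
By Hoeffding's lemma, applied conditionally at each step, the first sum has moment generating function at most $\exp(u^2J/2m)$. By reversal, so does the second. Hence
$$\mathbb E\max_{F\in\mathcal F}|F(X_J)-F(X_0)|\le2\sqrt{2J\log(2|\mathcal F|)/m}.\tag{2}$$

**The chain forgets quickly.** Run a second stationary chain $\widetilde X$ from an independent start, with the same roots and the same copies $Y$. Consider one step. Let $D$ be the set of nodes at which the input or some incident pair differs between the chains, and let $D'$ be this set after the step. Let $A$ be the set of endpoints of walks, in either graph, that start in $\mathcal R$, have length at most $t$, and visit $D$.

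Suppose $y\notin A$ is within distance $t$ of $\mathcal R$ in one graph. A shortest path to $y$ avoids $D$, so it also exists in the other graph. Applying this in both directions shows that $y$ has the same distance from $\mathcal R$ in both graphs. Also $y\notin D$. So every coordinate read on account of $y$ is read in both chains and agrees in them. Coordinates read in neither chain agree after the step.

It follows that a coordinate that still differs is either an input in $A$, or a pair touching $A$ that is an edge of $X$, $\widetilde X$ or $Y$. If these three graphs are good, then $|D'|\le3Kd|A|$. Summing over the distance $s$ from $\mathcal R$ to a node of $D$ gives
$$\mathbb E_{\mathcal R}|A|\le2|D|\sum_{s=0}^t\frac{mKd^s}{n}\,Kd^{t-s}=\frac{2(t+1)K^2md^t}{n}\,|D|.$$
For large $C_0$, Lemma 1 now yields $\mathbb E|D'|\le\frac12\mathbb E|D|+3n^{-3}$. Thus $\mathbb P(X_J\ne\widetilde X_J)=O(n^{-2})$.

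Finally, $\widetilde X_J$ is an independent copy of $X_0$. By Jensen's inequality,
$$\mathbb E\max_F|F(X_0)-\mathbb EF|\le\mathbb E\max_F|F(X_0)-F(\widetilde X_J)|.$$
The right side is at most the bound in (2) plus $O(n^{-2})$. ∎

## Appendix B: Proofs for Section 4.2

We proceed in the following order.

1. We bound the information in one view (B.2).
2. We prove Propositions 1 and 2 (B.3, B.4).
3. We raise any positive correlation to $\omega$ (B.5).
4. We remove the labels when $\alpha>1$ (B.6).

### B.1 Preliminaries

**Fact 1** (Abbe & Boix-Adserà, 2020, Theorem 3.6 and Corollary 3.7; see also Polyanskiy & Wu, 2020). *Put independent uniform signs $X_x$ on a finite graph. Let each edge $e=xy$ report $Y_e=X_xX_yZ_e$, where the $Z_e$ are independent signs of mean $\lambda_e$. Open each edge independently with probability $\lambda_e^2$, and write $\leftrightarrow$ for connection by open edges. Then*
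$$\mathbb E\big[\mathbb E[X_u\mid Y,X_S]^2\big]\le\mathbb P(u\leftrightarrow S),\qquad\mathbb E\big[\mathbb E[X_uX_v\mid Y]^2\big]\le\mathbb P(u\leftrightarrow v).$$

**Fact 2** (Yu & Polyanskiy, 2023, Theorem 4). *The belief propagation recursion for the law of the root's log-likelihood ratio in the broadcast process has at most one nontrivial symmetric fixed point. If one exists, the recursion converges weakly to it from every nontrivial symmetric law.*

Consequently, $\omega$ is unchanged if the signs at depth $j$ are independently flipped with a fixed probability below $1/2$.

Also, $\omega=\omega(d)$ is left-continuous in $d$ for fixed $\lambda$ when $\theta>1$. Indeed, the recursion is jointly weakly continuous in $d$ and the law. So any limit point of the fixed points as $d'\uparrow d$ is a symmetric fixed point for $d$. It is nontrivial because $\omega$ is positive and nondecreasing in $d$, and Fact 2 identifies it.

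**Poisson edges.** When $\alpha<1$, we may analyze the view from one or two roots in the loopless multigraph with independent Poisson$(\pi_{xy})$ edge multiplicities. Its underlying simple graph is at squared Hellinger distance $O(n^2\cdot n^{-3})$ from $G$. Moreover, the view contains a multiple edge with probability $O(d^t/n)$.

### B.2 Information in One View

**Lemma 2.** *Let $\alpha<1$ and $0\le k\le t$. Uniformly over depth-$t$ rules,*
$$\big(\mathbb E[\sigma_vf(V_t(v))]\big)^2\le Cpd^t\lambda^{2k}+C\frac{d^t}{n}\sum_{i<k}(d\lambda^4)^i+o(1).$$

*Proof.* We adapt the thinning of Norros & Reittu (2006). Name the nodes by $[n/2]\times\{\pm1\}$, where the second coordinate is the community. Take a broadcast tree $(T,\tau)$ of depth $t$. Give each tree node $x$ an independent uniform *slot* $s(x)\in[n/2]$ and the name $(s(x),\tau_x)$. The numbers of children of $x$ with each name are then independent Poisson variables with the means of our multigraph.

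Keep the root, and process kept nodes in breadth-first order. When processing $x$, discard the children whose name is that of $x$ or of an already processed node. Every other child gives an edge between the two names, and is kept if its name is new. This produces exactly the view in the multigraph.

Let $L$ contain each name independently with probability $p$, and let $S$ be the set of tree nodes whose slot occurs in $L$. The view is a function of $T$, the slots, $L$, independent uniform features, and
$$\{\tau_x\tau_y:s(x)=s(y)\},\qquad\{\tau_x:x\in S\}.\tag{3}$$

Condition on $T$, the slots and $L$, and put $h=t-k$. We apply Fact 1 with correlation $\lambda$ on the tree edges. We add noiseless edges between nodes in the same slot, and from $o$ to every node of depth at most $h$. A noisy edge parallel to a noiseless one can be simulated from it, so it causes no difficulty. The signs $X_x\prod_eY_e$, with the product over the tree path from $o$ to $x$, form a broadcast process. Taking these as $\tau$, the data (3) are determined by the reports and $X_S$, and $\tau_o=X_o$. By Cauchy–Schwarz, it remains to bound $\mathbb P(o\leftrightarrow S)$.

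Let $\mathcal C_0,\mathcal C_1,\dots$ be the open clusters before the slot edges are added, with $o\in\mathcal C_0$. They are independent of the slots. Put $\chi=\frac2n\sum_{i\ge1}|\mathcal C_i|^2$.

If $o\leftrightarrow S$, there is a chain of $r+1$ distinct clusters, starting with $\mathcal C_0$, in which consecutive clusters share a slot and the last meets $S$. For a fixed choice of witnessing nodes, the slot equalities form a forest, so this has probability at most $(2/n)^r\cdot2p$. Summing over the choices gives at most $2p|\mathcal C_0|\sum_r\chi^r$. Splitting according to whether $\chi\le1/2$, we obtain
$$\mathbb P(o\leftrightarrow S)\le4p\,\mathbb E|\mathcal C_0|+2\,\mathbb E\chi.$$

Now $\mathbb E|\mathcal C_0|\le Cd^h\theta^k=Cd^t\lambda^{2k}$. A cluster whose top node has depth $t-i>h$ is a Poisson$(\theta)$ branching tree cut at height $i$. Its size has second moment at most $C\theta^{2i}$. Hence $\mathbb E\chi\le\frac Cn\sum_{i<k}d^{t-i}\theta^{2i}$, which is the second term. ∎

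For $k=\lfloor\kappa\log_dn\rfloor$ with $0<\kappa\le\alpha$, the two terms are $n^{E_1+o(1)}$ and $n^{E_2+o(1)}$, where
$$E_1=\alpha+\beta-1-(1-\gamma)\kappa,\qquad E_2=\alpha-1+\max\{0,2\gamma-1\}\kappa.$$
If $\gamma>1/2$, then $E_2$ vanishes at $\kappa_0=(1-\alpha)/(2\gamma-1)$, and
$$\kappa_0\le\alpha\iff2\gamma\alpha\ge1,\qquad E_1(\kappa_0)=\beta-\frac{1-\alpha}{2-1/\gamma}.\tag{4}$$

### B.3 Proof of Proposition 1

Fix $\sigma$ and a rooted tree with $e$ edges. Weight each map from this tree to the nodes, with the root sent to $v$, by the product of $\pi_{xy}$ over its edges. Since $\sigma$ is balanced, the total weight is $d^e$, and the normalized weights induce the broadcast process. Forcing two tree nodes to coincide multiplies the total by at most $2/n$. Adding an edge multiplies it by at most $2d/n$.

A non-backtracking walk that repeats a node begins with a path followed by an edge closing a cycle. The expected number of such beginnings of length at most $t$ is $O(td^t/n)=o(1)$. So w.h.p. $Z_v$ equals $Z'$, the sum of $\xi$ over the endpoints of all paths of length $t$ from $v$. We have
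$$\mathbb E[\sigma_vZ']=p\big(\rho^t+O(t^2d^t/n)\big).$$

For the second moment, classify ordered pairs of paths.

- Identical paths contribute at most $pd^t$.
- Paths that agree for $j<t$ steps and are then disjoint contribute $p^2\rho^{2t}\theta^{-j}+O(p^2t^2d^{2t}/n)$.
- Otherwise, the union has $r\ge1$ independent cycles, and the intersection has $r+1$ components. Each component is specified by two positions, a length and a direction. So there are at most $(2(t+1)^3)^{r+1}$ shapes, each contributing at most $pd^{2t}(2/n)^r$. Their total over $r$ is $o(pd^t)$.

Put $z=Z'/(p\rho^t)$. Since $p\theta^t\to\infty$, we get $\mathbb E[\sigma_vz]\to1$ and $\mathbb Ez^2\le C_2$ for a constant $C_2$. Clipping $z$ to $[-2C_2,2C_2]$ changes the first expectation by at most $1/2$. Therefore the sign of $Z_v/(p\rho^t)+2C_2(2U_v-1)$ has correlation at least $1/(4C_2)-o(1)$ with $\sigma_v$. ∎

### B.4 Proof of Proposition 2

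#### B.4.1 Growth of the Signal

In this part, we assume only $\alpha<1$. Let $\ell=t-1$. Explore the multigraph from one or two roots, with layers $S_i$ and balls $B_i$. Each node of $S_{i+1}$ chooses a uniform edge to $S_i$, whose other endpoint is its *parent*. Let $\mathcal H_i$ contain $\sigma$, the layers up to $S_i$ with their parents, and any coins independent of the exploration. Write $\sigma(A)=\sum_{x\in A}\sigma_x$.

The next lemma carries growth estimates of the kind used by Massoulié (2014) past the tree-like radius.

**Lemma 3.** *Let $0\le j\le i\le\ell$. Give the nodes of $S_j$ weights $c_x\in[-1,1]$ determined by $\mathcal H_j$, and let descendants inherit them. Put $Y_i=\sum_{x\in S_i}c_x\sigma_x$. There is $W\ge0$ with $\mathbb E[W\mid\mathcal H_j]\le C\sqrt{|S_j|}$ such that*
$$|\rho^{j-i}Y_i-Y_j|\le W+o_P(1)\big(|Y_j|+|\rho|^j\big),\qquad\big|d^{j-i}|S_i|-|S_j|\big|\le W+o_P(1)|S_j|.$$

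*Proof.* Given $\mathcal H_s$, the nodes $y\notin B_s$ act independently. Node $y$ becomes a child of $x\in S_s$ with probability $\pi_{xy}\phi(\mu_{\sigma_y})$, where
$$\phi(\mu)=\frac{1-e^{-\mu}}{\mu},\qquad\mu_\pm=\frac dn\big(|S_s|\pm\lambda\sigma(S_s)\big).$$
Put $w_\pm=\phi(\mu_\pm)(n-|B_s|\mp\sigma(B_s))/(2n)$. Then
$$\mathbb E[Y_{s+1}\mid\mathcal H_s]=\rho(w_++w_-)Y_s+d(w_+-w_-)\sum_{x\in S_s}c_x.$$
Here $w_++w_-=1+O(|B_s|/n)$. Also, with $M^*=\max_{s\le\ell}|\rho^{-s}\sigma(S_s)|$,
$$|w_+-w_-|\le C\big(|\sigma(B_s)|+|\sigma(S_s)|\big)/n\le CM^*|\rho|^s/n.$$

Let $\zeta_{s+1}=Y_{s+1}-\mathbb E[Y_{s+1}\mid\mathcal H_s]$. Its conditional variance is at most $d|S_s|$. Since $d<\rho^2$, the sum $W_0=\sum_{j<s\le\ell}|\rho^{j-s}\zeta_s|$ satisfies $\mathbb E[W_0\mid\mathcal H_j]\le C\sqrt{|S_j|}$. On a good graph, the variables $y_s=\rho^{j-s}Y_s$ obey
$$\max_s|y_s-y_j|\le W_0+\frac{CtKd^t}{n}\Big(\max_s|y_s|+M^*|\rho|^j\Big).$$
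The coefficient $CtKd^t/n$ tends to zero. Taking $j=0$ and $c\equiv1$ first shows that $M^*=O_P(1)$. The first claim then follows with $2W_0$ in place of $W$.

For the second claim, $|S_{s+1}|$ has conditional mean $d|S_s|(1+O(|B_s|/n))$ and conditional variance at most $d|S_s|$. The same summation applies with $d$ in place of $\rho$. Take $W$ to be the sum of the two error variables. ∎

**Lemma 4.** *There is a constant $N$ with the following property. Let $1\le i\le\ell$, and condition on each root having $N$ children. With probability at least $0.9-o(1)$, we have $|S_i|\ge d^i$, and the set $A$ of descendants in $S_i$ of each root $v$ satisfies $\sigma_v\rho^{-i}\sigma(A)\ge1$.*

*Proof.* The children's signs are asymptotically independent with mean $\lambda\sigma_v$. Apply Chebyshev's inequality to their sum, and Lemma 3 with $j=1$. With the stated probability, $\sigma_v\rho^{-i}\sigma(A)$ and $d^{-i}|S_i|$ are all at least $N/d-C\sqrt N$. Choose $N$ large. ∎

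#### B.4.2 The Rule

The hypotheses of Proposition 2 give $2\gamma\alpha>1$. By (4), we can choose $\kappa\in(\kappa_0,\alpha)$ with $E_1,E_2>0$. Put
$$k=\lfloor\kappa\log_dn\rfloor,\qquad h=\ell-k,\qquad m=Kd^h,\qquad\Lambda=d^h\theta^k/K.$$
For some $\varepsilon>0$ and all large $n$,
$$p\Lambda\ge n^\varepsilon,\qquad\Lambda^2\ge n^{1+\varepsilon}m,\qquad m\le\Lambda\le n.\tag{5}$$

The root $v$ abstains unless it has $N$ children. For $x\in S_h$, let $D(x)$ be its set of descendants in $S_\ell$. For $y\notin B_\ell$, let $A_{xy}$ count the edges between $D(x)$ and $y$, and set
$$Q_{xy}=\rho^{-1}\big(A_{xy}-d|D(x)|/n\big).$$
This matrix is computable from the view up to the order of its columns. Indeed, the number of unseen nodes $y$ is known, and each has $A_{xy}=0$.

We run power iteration with fresh entries at each step, as in Feldman et al. (2015). Let $R=\lceil1/\varepsilon\rceil$. The root gives each row and column an independent uniform color in $\{0,\dots,R\}$. It takes these colors and the parent choices from $U_v$. Let $Q^{r,r'}$ be the block with row color $r$ and column color $r'$. On rows of color $1$, set $u_1(x)=\sum_{z\in D(x)}\xi_z$. Then define
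$$w_r=(Q^{r,r})^\top u_r\quad(r\le R),\qquad u_{r+1}=Q^{r+1,r}w_r\quad(r<R),\qquad Z=\mathbf 1^\top Q^{0,R}w_R.$$
The output is the sign of $\rho^{-\ell}Z$.

#### B.4.3 Analysis

Work on the event of Lemma 4 with $i=h$. Let $M(x)=\sigma(D(x))$. Let $M^r$ be the restriction of $M$ to rows of color $r$, and let $\sigma^r$ be the restriction of $\sigma$ to columns of color $r$. W.h.p., $|S_h|\le m$, every $|D(x)|\le Kd^k$, and
$$\|\sigma^r\|^2\ge cn,\qquad\|M^r\|^2\ge cd^h\rho^{2k},\qquad\sigma_v\rho^{-\ell}\langle\mathbf 1,M^0\rangle\ge c.\tag{6}$$

The first bound is the law of large numbers. For the second, apply Lemma 3 at $j=h$ with $c_x=\sigma_x1\{x\text{ has color }r\}$. Then $Y_h$ is the number of rows of color $r$, which is at least $c|S_h|\ge cd^h$. The lemma gives $\rho^{-k}\sum_xc_xM(x)\ge Y_h/2$, and Cauchy–Schwarz gives the bound. For the third, take $c_x=1\{x\text{ has color }0\}$. Then $Y_h=\sigma(S_h)/(R+1)+O_P(d^{h/2})$, and $d^{h/2}=o(|\rho|^h)$, so Lemmas 3 and 4 apply.

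Now condition on $\mathcal H_\ell$ and the colors. The entries of $Q$ are independent of one another and of $u_1$. They have means $M(x)\sigma_y/n$ and variances at most $s^2=2Kd^k/n$. By (6), each block has a rank-one mean whose singular value $q$ satisfies $q^2/s^2\ge c\Lambda$.

For a vector $u$ on a color class, let $e$ be the corresponding unit vector $M^r/\|M^r\|$ or $\sigma^r/\|\sigma^r\|$. Call $u$ *aligned* if $\langle e,u\rangle>0$, and put $\nu(u)=\|u\|^2/\langle e,u\rangle^2$.

Let $P$ be a block or its transpose, independent of $u$, with $n'$ rows and mean $qe'e^\top$. Then $\langle e',Pu\rangle$ has mean $q\langle e,u\rangle$ and variance at most $s^2\|u\|^2$. Also $\mathbb E\|Pu\|^2\le q^2\langle e,u\rangle^2+n's^2\|u\|^2$. Hence, if $u$ is aligned and $\nu(u)=o_P(\Lambda)$, then w.h.p. $Pu$ is aligned and
$$\nu(Pu)=O_P\big(1+n'\nu(u)/\Lambda\big).\tag{7}$$

The vector $u_1$ has independent entries with means $pM(x)$ and variances at most $pKd^k$. Since $p\Lambda\to\infty$, the same computation shows that it is aligned w.h.p., with $\nu(u_1)=O_P(1+m/(p\Lambda))$. No block is used twice. By (5), (7) and induction, all iterates are aligned w.h.p., and
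$$\nu(u_r)=O_P(1+n^{-r\varepsilon}m),\qquad\nu(w_r)=O_P\big(n\nu(u_r)/\Lambda\big).$$
Both are $o_P(\Lambda)$ by (5), as the induction requires. In particular, $\nu(w_R)=O_P(n/\Lambda)$.

Given $w_R$, the statistic $Z$ has mean $\langle\mathbf 1,M^0\rangle\langle\sigma^R,w_R\rangle/n$ and variance at most $ms^2\|w_R\|^2$. By (6), its squared mean divided by its variance is at least
$$\frac{c\,\theta^\ell}{K^2\nu(w_R)}\ge\frac{c\,\Lambda}{m\,\nu(w_R)}.$$
This tends to infinity in probability by (5). So $Z$ has the sign of its mean w.h.p., and the output is $\sigma_v$ by (6). The correlation is therefore at least $0.8\,e^{-d}d^N/N!-o(1)$. ∎

### B.5 From Positive Correlation to $\omega$

**Lemma 5.** *Let $\alpha'<\min\{\alpha,1\}$. Suppose rules of depth $t'=\lfloor\alpha'\log_dn\rfloor$ have $\liminf\mathbb E[\sigma_vf]>0$. Then there are depth-$t$ rules $f^*$ with $\frac1n\sum_v\sigma_vf^*(V_t(v))\to\omega$ in probability. They abstain whenever $S_{j_n}(v)=\emptyset$, for some $j_n\to\infty$.*

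*Proof.* We follow the boosting scheme of Mossel et al. (2016), with Theorem 1 supplying the independence.

First replace abstentions by coins. Let the evaluating node multiply all labels in its view, and also its output, by one private fair sign. Since the model is invariant under a global flip, the error probability is then the same in both communities. Extra random flips make it a constant $\delta<1/2$.

Fix $j$. If $V_j(v)$ is a tree that reaches depth $j$, delete $B_{j-1}(v)$ and evaluate $f$ at each node of $S_j(v)$. Output the most likely root sign in the broadcast process with leaf error $\delta$. Otherwise abstain. This rule has depth $j+t'$.

The pairs not touching $B_{j-1}(v)$ are unexplored. So the remaining graph is the restriction of an SBM $\widetilde G$, with the same $\sigma$, that is independent of the explored tree given $\sigma$. Given the shape and signs of this tree, its nodes are uniform distinct nodes with those signs.

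By Lemma 1, w.h.p. no node of $S_j(v)$ is within $\widetilde G$-distance $t'$ of a deleted node. The leaf outputs then equal those of $f$ on $\widetilde G$. By Theorem 1, these are wrong on a fraction $\delta+o_P(1)$ of each community. Hence the tree, its signs and the leaf outputs converge in law to the broadcast process with independent leaf errors.

By Fact 2, the limiting correlation tends to $\omega$ as $j\to\infty$. Let $j=j_n$ grow slowly, and apply Theorem 1 at radius $j_n+t'$. ∎

### B.6 Recovery Without Labels

**Lemma 6.** *If $\alpha>1$, there are depth-$t$ rules that ignore $\xi$ and have overlap at least $\omega-o_P(1)$.*

*Proof.* The nodes guess a small set of labels and test each guess on held-out edges. Testing on held-out edges also appears in Hopkins & Steurer (2017).

**Splitting the graph.** Fix small $\eta,\varepsilon>0$ such that $d'=(1-\eta)d$ satisfies $d'\lambda^2>1$ and $(1+5\varepsilon)\log_{d'}n\le t$ for large $n$. Hold out each edge with probability $\eta$. Let $G''$ consist of the held-out edges and $G'$ of the rest, so $G'$ is an SBM of degree $d'$.

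The edge coins can be obtained from the inputs. Each node draws an identifier in $[n^3]$ and a table of $n^3$ coins. An edge uses the table of its endpoint with the smaller identifier, at the position given by the other identifier. The identifiers are distinct w.h.p., and the coins are then independent.

**A common view.** Distances now refer to $G'$. Let $r=\lfloor\varepsilon\log_{d'}n\rfloor$, and call $x$ a *core* node if $|S_r(x)|\ge n^{\varepsilon/2}$.

While the ball around a core node has at most $n^{1-\varepsilon}$ nodes, Chernoff's bound shows that each further layer grows by a factor $(1\pm n^{-\varepsilon/8})d'$. The failure probability is superpolynomially small. So a layer of size $n^{(1+\varepsilon)/2}$ is reached within $\frac12\log_{d'}n+2$ further steps. For two core nodes, either the resulting balls meet, or their last layers span at least $n^{1+\varepsilon}$ unexplored pairs. In the second case they are joined by an edge, except with probability $e^{-cn^\varepsilon}$.

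Thus, w.h.p., all core nodes are within distance $(1+3\varepsilon)\log_{d'}n$ of one another. Each of them can then identify the core, and sees all radius-$r$ views of core nodes and all edges of $G''$ inside the core.

Moreover, if $j_n\to\infty$, only $o_P(n)$ nodes outside the core have $S_{j_n}\ne\emptyset$. To see this, fix $L$. In a supercritical Poisson branching process, $\mathbb P(0<|S_j|<L)\to0$ as $j\to\infty$. For fixed $j$, Lemma 3 shows that a node with $|S_j|\ge L$ is core with probability $1-O(L^{-1/2})-o(1)$.

**Guessing labels.** Choose $\beta'<1$ so close to $1$ that Proposition 1 and Lemma 5 apply to $G'$ at depth $r$. Let $f^*$ be the resulting rule. Let $P$ contain each node independently with probability $n^{\beta'-1}$. For each labelling of $P$, evaluate $f^*$ on $G'$ and set its values outside the core to zero. This gives $e^{o(n)}$ candidates $g\in\{-1,0,1\}^n$ w.h.p. By the preceding paragraph, the true labelling gives a candidate with overlap $\omega(d')-o_P(1)$.

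Given $\sigma$, $G'$ and the candidates, each non-edge of $G'$ is in $G''$ independently with probability $\eta\pi_{xy}(1+O(1/n))$. Bernstein's inequality and a union bound give, uniformly over candidates,
$$\frac1\lambda\bigg[\frac{2}{\eta dn}\sum_{xy\in G''}g_xg_y-\Big(\frac1n\sum_xg_x\Big)^2\bigg]=\Big(\frac1n\sum_x\sigma_xg_x\Big)^2+o_P(1).$$
Every core node can compute the left side. They all select the same maximizer, breaking ties by identifiers, and each outputs its own coordinate. The other nodes abstain. The overlap is at least $\omega(d')-o_P(1)$. Finally, let $\eta\to0$ slowly and use the left-continuity of $\omega$. ∎

### B.7 Proof of Theorem 2

Let $\alpha<\alpha^*$. If $2\gamma\alpha<1$, the choice $\kappa=\alpha$ gives $E_1,E_2<0$. Otherwise $\gamma>1/2$, and by (4) a value of $\kappa$ slightly below $\kappa_0$ gives $E_1,E_2<0$. Lemma 2 then shows that $\mathbb E[\sigma_vf]\to0$ uniformly over rules. By permutation symmetry, the mean of $\frac1n\sum_v\sigma_vf(V_t(v))$ given $\sigma$ does not depend on $\sigma$. Theorem 1 now proves part 1.

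Let $\alpha>\alpha^*$. If $\alpha^*=1$, apply Lemma 6. Otherwise choose $\alpha'$ with $\alpha^*<\alpha'<\min\{\alpha,1\}$. If $\alpha^*=(1-\beta)/\gamma$, Proposition 1 applies at $\alpha'$. If not, the second term of $\alpha^*$ is strictly the smallest. This forces $\gamma>1/2$ and $\beta<1/2$, so Proposition 2 applies. In both cases, Lemma 5 proves part 2. ∎

## Appendix C: Proofs for Section 4.3

**Part 1.** Repeat the proof of Lemma 2 with two independent trees, no labels, and $k=t$. Let $\mathcal C_0,\mathcal C_0'$ be the clusters of the roots, and define $\chi$ from the other clusters. By Fact 1 and the same count of chains, the squared advantage is at most
$$\frac4n\,\mathbb E|\mathcal C_0|\,\mathbb E|\mathcal C_0'|+2\,\mathbb E\chi+o(1)\le\frac{Ct\max\{d^t,\theta^{2t}\}}{n}+o(1)=o(1).$$

**Part 2.** For achievability, let each embedding be the whole view. The decoder merges the views by their identifiers and explores from the roots $u,v$. It abstains unless both have $N$ children. Define $D$, $M$ and $Q$ as in B.4 with $h=0$, and output the sign of
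$$Z=\sum_{y\notin B_\ell}Q_{uy}Q_{vy}.$$
Given $\mathcal H_\ell$, w.h.p. $Z$ has mean $(1-o(1))M(u)M(v)/n$ and variance at most $CK^2d^{2\ell}/n$. On the event of Lemma 4 with $i=\ell$, the mean has sign $\sigma_u\sigma_v$. Its square divided by the variance is at least $c\theta^{2\ell}/(K^2n)$, which tends to infinity. The advantage is therefore bounded away from zero.

For the lower bound, suppose the embeddings have $w$ bits. For each possible value $z$ of the embedding of $u$, the function $f_z=D(z,e(\cdot))$ is a depth-$t$ rule. Since $p=0$, a global flip shows that $\mathbb E[\sigma_vf_z]=0$. By Theorem 1, the advantage is at most
$$\mathbb E\max_z\mathrm{ov}(f_z)\le C\sqrt{(w+1)\,n^{\alpha-1}\log^5n}.$$

**Part 3.** Use the rule $f$ of Lemma 6 as the embedding, with abstentions replaced by coins, and let the decoder multiply the two bits. The advantage is $\mathbb E[\mathrm{ov}(f)^2]\ge\omega^2-o(1)$. ∎
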